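# Convex sets defined by nondegenerate polynomial constraints need not have reformulations by convex polynomials and standard cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a compact convex set, defined by polynomial inequalities satisfying the Slater condition and Lasserre's nondegeneracy condition, need not be a projection of the feasible set of a convex polynomial program. This remains true when second-order, exponential and power cone constraints are allowed. An explicit example in $\mathbb{R}^5$ has a single nonconvex constraint. More generally, for every $k$ we construct such a set which is not a projection of any convex set defined by convex polynomial inequalities and by o-minimally definable constraints in at most $k$ variables each.

## 1 Introduction

Lasserre [13] proved that, under the Slater condition and a nondegeneracy assumption, the KKT theorem for convex differentiable objectives requires only the convexity of the feasible set, and not that of the constraint functions. Dutta and Lalitha [8] gave a nonsmooth counterpart, and Martínez-Legaz [14] derived both results from one theorem on tangentially convex constraints. These papers leave open whether the problems they cover are new, or are classical convex programs in disguise. For polynomial data, one may ask whether the nonconvex constraints can always be exchanged for convex polynomial or standard conic ones, possibly after adding variables.

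Several results point to a positive answer. Under positive curvature hypotheses, Helton and Nie [11] make the constraints convex on the feasible set by multiplying them by positive polynomials. Scheiderer proved that second-order cone representations exist for all closed convex semialgebraic sets in the plane [18], and for all compact ones with Nash-smooth, positively curved boundary [19]. The negative results of Fawzi [9], Averkov [1], Saunderson [16] and Scheiderer [17] concern sets such as semidefinite and moment cones. These have nonpolyhedral tangent cones, so they do not satisfy Lasserre's hypotheses.

We prove that the answer is negative. Theorem 10 gives an explicit set in $\mathbb{R}^5$ which satisfies those hypotheses but has no reformulation by convex polynomial inequalities and second-order, exponential and power cones. The main result, Theorem 13, gives for every $k$ a set for which arbitrary definable constraints in $k$ variables do not help either, as long as the new feasible set is convex. The number of auxiliary variables is unrestricted. The polynomials may have any degree, may involve all the variables, and need only be convex on the new feasible set. When that set is compact, they may be replaced by analytic functions. We do not decide whether linear matrix inequalities of unrestricted size always suffice.

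The proof examines the slack of supporting hyperplanes along the orbit of a two-parameter group of scalings. In the limit, each convex polynomial constraint contributes a function of one linear combination of the two parameters (Proposition 7). Nonconvex constraints are much more flexible (Proposition 12). The factorization of slacks goes back to Yannakakis [20] and to Gouveia, Parrilo and Thomas [10], and passage to infinitesimal scales is used against semidefinite representations in [17] and [3].

Convex analytic notation follows [15]. We fix an arbitrary o-minimal expansion of the real field, to which the word *definable* refers. From [6] we use that definable subsets of $\mathbb{R}$ are finite unions of points and intervals, that definable families of nonempty sets have definable selections, and that a definable map on a nonempty open set is continuous somewhere. Semialgebraic sets are always definable. In the structure $\mathbb{R}_{\mathrm{an},\exp}$ [7], so are the exponential function and the restrictions of analytic functions to polytopes. Products, exponentials and logarithms of vectors in $\mathbb{R}^2$ are taken componentwise, and $a_+:=\max\{a,0\}$ for $a\in\mathbb{R}$.

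## 2 Results

We first specify the two kinds of description to be compared.

**Definition 1** A *Lasserre system* is a finite system of polynomial inequalities $g_i\le 0$ whose solution set is compact and convex, which satisfies the Slater condition, and in which $\nabla g_i(p)\neq0$ at every solution $p$ with $g_i(p)=0$.

For such a system, the KKT conditions characterize the global minimizers of every differentiable pseudoconvex function [14, Thm. 9].

**Definition 2** Let $k\geq 1$. A *convex reformulation of width $k$* of a set $S\subseteq\mathbb{R}^n$ is a representation $S=\pi(T)$, where $\pi:\mathbb{R}^N\to\mathbb{R}^n$ is linear and

$$T=\{z\in O:\ g_i(z)\le0\ \ (i\in I),\quad A_jz\in C_j\ \ (j\in J)\},$$

with $I$ and $J$ finite, subject to the following conditions:

- (i) The set $T$ is convex, and each $g_i$ is convex on $T$.
- (ii) Each $A_j:\mathbb{R}^N\to\mathbb{R}^k$ is affine, and each $C_j\subseteq\mathbb{R}^k$ is definable.
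- (iii) Either $O=\mathbb{R}^N$ and the $g_i$ are polynomials, or $T$ is compact, $O$ is open, and the $g_i$ are real analytic on $O$, with $O$ and the $g_i$ definable.

**Remark 3** Linear equations and inequalities are constraints of width $1$. Restrictions of the above kind are unavoidable. Every closed convex set is described by its distance function, which is convex. Every basic closed semialgebraic set is a projection of a possibly nonconvex set defined by constraints in three variables. Finally, every definable convex subset of $\mathbb{R}^n$ has a reformulation of width $n$.

For a differentiable function $g$, put
$$D_g(a,b):=g(a)-g(b)-\langle\nabla g(b),a-b\rangle .$$
The next inequality is of the kind known for convex hypersurfaces of finite type [5].

**Lemma 4** *Let $g$ be convex on the convex set $T$. Assume that $g$ is a polynomial, or that $T$ is compact and $g$ is analytic near $T$. Then there is a constant $C$ such that*
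$$D_g(a,b')\le C\big(D_g(a,b)+D_g(a',b)+D_g(a',b')\big)\qquad\forall a,a',b,b'\in T.$$

**Proof.** For $a,c\in T$, let $\omega(\theta)$ be the second derivative of $\theta\mapsto g(a+\theta(c-a))$. It is nonnegative on $[0,1]$. Set
$$I_1:=\int_0^1\omega\,d\theta,\qquad I_2:=\int_0^1\theta(1-\theta)\,\omega\,d\theta .$$
We claim that $I_1\le C_0I_2$ for some $C_0\geq1$ independent of $a$ and $c$. For polynomials, this follows from the equivalence of norms on univariate polynomials of bounded degree.

In the analytic case, take a polytope containing $T$ near which $g$ is analytic. The pairs $(a,c)$ in this polytope for which $\omega\ge0$ on $[0,1]$ form a compact subanalytic set, and $I_1,I_2$ are analytic near it. Suppose the claim fails. The curve selection lemma [12] then gives an arc in this set, analytic in a parameter $\varepsilon\ge0$, along which $I_1>0$ for $\varepsilon>0$ and $I_2/I_1\to0$ as $\varepsilon\to0$. Along the arc, $\omega=\varepsilon^m(\omega_0(\theta)+O(\varepsilon))$ uniformly on $[0,1]$, for some $m$ and some analytic $\omega_0\ge0$ which is not identically zero. Thus $I_2/I_1$ has a positive limit, a contradiction.

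Write $D:=D_g$. For $a,b,c\in T$, we have $I_1=D(a,c)+D(c,a)$ and
$$I_2\le\int_0^1\min\{\theta,1-\theta\}\,\omega\,d\theta=g(a)+g(c)-2g\big(\tfrac{a+c}2\big)=D(a,b)+D(c,b)-2D\big(\tfrac{a+c}2,b\big).$$
Since $D\ge0$ on $T\times T$, it follows that $D(a,c)\le C_0(D(a,b)+D(c,b))$. Taking $b=a$ gives $D(a,c)\le C_0D(c,a)$. Therefore
$$D(a,b')\le C_0\big(D(a,b)+D(b',b)\big),\qquad D(b',b)\le C_0^2\big(D(a',b')+D(a',b)\big),$$
and we may take $C:=C_0^3$. ■

The following lemma adapts the slack factorization of [10] to Definition 2.

**Lemma 5** *Let $S=\pi(T)$ be a convex reformulation of a nonempty compact set, and let $\ell$ be an affine function which is nonnegative on $S$. Then there are $w\in T$, numbers $c,\lambda_i\ge0$, and affine functions $\ell_j$ nonnegative on $A_jT$, such that*
$$\ell(\pi z)=c+\sum_{i\in I}\lambda_iD_{g_i}(z,w)+\sum_{i\in I}\lambda_i\big(-g_i(z)\big)+\sum_{j\in J}\ell_j(A_jz)\qquad\forall z\in T.\tag{1}$$

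**Proof.** Let $M:=\operatorname{aff}T$ and $\bar z\in\operatorname{ri}T$. A function $g_i$ which vanishes on $T$ vanishes on a neighborhood of $T$ in $M$. We assign it the multiplier $0$ and disregard it. The remaining functions satisfy $g_i(\bar z)<0$, by their convexity on $T$.

Let $w$ minimize $\ell\circ\pi$ on $T$, and set
$$Q:=\{z\in M:\ A_jz\in A_jT\ \ \forall j\in J\},\qquad L_i(z):=g_i(w)+\langle\nabla g_i(w),z-w\rangle .$$
The set $Q$ is convex and contains $T$. No $z\in Q$ satisfies both $\ell(\pi z)<0$ and $L_i(z)<0$ for all $i$. Indeed, $w+\varepsilon(z-w)$ would then belong to $T$ for small $\varepsilon>0$, contradicting the choice of $w$.

By the theorem of the alternative [15, Thm. 21.1], there are $\lambda_0,\lambda_i\ge0$, not all zero, with $\lambda_0\,\ell\circ\pi+\sum_i\lambda_iL_i\ge0$ on $Q$. Since $L_i(\bar z)\le g_i(\bar z)<0$, we may take $\lambda_0=1$.

We have $A_j\bar z\in\operatorname{ri}(A_jT)$ for all $j$. Hence, by [15, Cor. 16.3.1], every affine function which is nonnegative on $Q$ coincides on $M$ with some $c+\sum_j\ell_j\circ A_j$, where $c\geq0$ and $\ell_j\geq 0$ on $A_jT$. Apply this to $\ell\circ\pi+\sum_i\lambda_iL_i$ and use $L_i=g_i-D_{g_i}(\cdot,w)$. ■

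We now introduce the invariant which separates the two kinds of description.

**Definition 6** A function $P:\mathbb{R}^2\to\mathbb{R}$ is a *profile* of $S$ if $P(\tau)$ is a polynomial in $e^{\tau_1},e^{\tau_2}$ and there are semialgebraic families of points $p_t\in S$ and of affine functions $\ell_s$ nonnegative on $S$ such that
$$\ell_s(p_t)=P(\log t-\log s)\qquad\forall s,t\in\,]0,1[^2 .$$

Every profile is bounded on the negative quadrant.

By an *exponential polynomial of order at most $m$* we mean a real solution $\varphi(\sigma)$ of an equation $\prod_{i=1}^m(\frac{d}{d\sigma}-\theta_i)\varphi=0$ in which all the $\theta_i$ are real. If $\varphi$ is nonconstant, then $|\varphi|$ tends to infinity at one end of the line at least. A function on $\mathbb{R}^2$ has *order at most $m$* if its restriction to every line is of this form. It is a *ridge function* if it is constant along all lines of some fixed direction.

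**Proposition 7** *Let $S$ be a compact set with a convex reformulation of width $k$. Then every profile of $S$ is a finite sum of continuous nonnegative functions of finite order, each of which is a ridge function or has order at most $k+1$.*

**Proof.** Let $P,p_t,\ell_s$ be as in Definition 6. Select definably points $z_t\in T$ with $\pi z_t=p_t$, and the data of Lemma 5 for each $\ell_s$. Then (1) expresses $P(\log t-\log s)$ as a finite sum of nonnegative definable kernels $E(t,s)$.

Each kernel has finite rank, that is, it is a finite sum of products of a function of $t$ and a function of $s$. The rank is at most $k+1$, except possibly for the kernels
$$E(t,s)=\lambda(s)\,D_{g}(z_t,w_s),\tag{2}$$
where $g$ is one of the $g_i$. These have rank at most $N+2$.

We first pass to a limit. Say that a definable property of $r\in\,]0,\infty[^2$ holds *eventually* if, for every sufficiently small $r_1$, it holds for all sufficiently small $r_2$. By o-minimality, either the property or its negation holds eventually. The notion is preserved by finite conjunctions and by the substitutions $r\mapsto re^a$, $a\in\mathbb{R}^2$. In particular, bounded definable functions of $r$ have limits in this sense. For each kernel, define
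$$f(\tau):=\lim_rE(re^\tau,r),\qquad\text{so that}\qquad f(a-b)=\lim_rE(re^a,re^b).$$
These functions are nonnegative and their sum is $P$. Each is a definable function of $e^\tau$.

The vanishing of minors passes to the limit. Hence the translates of $f$ span a space $V$ whose dimension is at most the rank of $E$. Let $\rho(\tau)$ be translation by $\tau$ on $V$. Point evaluations span the dual of $V$, so the matrix entries of $\rho(\tau)$ are linear combinations of translates of $f$. They are therefore definable functions of $e^\tau$. The homomorphism $\rho$ is thus continuous somewhere, hence everywhere, and
$$\rho(\tau)=\exp(\tau_1M_1+\tau_2M_2)$$
with commuting matrices $M_1,M_2$.

If one of these matrices had an eigenvalue $\alpha+i\beta$ with $\beta\ne0$, the function $x\mapsto x^\alpha\cos(\beta\log x)$ would be definable. This is impossible, because it has infinitely many isolated zeros. So $M_1,M_2$ have real spectra, and since they commute, so do their real linear combinations. Consequently $f$ is continuous and has order at most $\dim V$.

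It remains to prove that (2) yields a ridge function. Let
$$\Gamma:=\{d\in\mathbb{R}^2:\ \lambda(re^{-d})\le\lambda(r)\ \text{eventually}\}.$$
Then $\Gamma+\Gamma\subseteq\Gamma$ and $\Gamma\cup(-\Gamma)=\mathbb{R}^2$. By Lemma 4, whenever $\lambda(s')\le\lambda(s)$ we have
$$E(t,s')\le C\big(E(t,s)+E(t',s)+E(t',s')\big).$$
Take $t=re^a$, $t'=re^b$, $s=r$ and $s'=re^{-d}$, with $d\in\Gamma$. In the limit,
$$f(a+d)\le C\big(f(a)+f(b)+f(b+d)\big).$$
Choose $b$ so that $b$ and $b+d$ lie in the negative quadrant, where $f\le P\le C_1$ for a constant $C_1$. We obtain
$$f(a+d)\le C\big(f(a)+2C_1\big)\qquad\forall a\in\mathbb{R}^2.\tag{3}$$

Let $X$ be the set of unit vectors $u$ such that (3) holds for $d=nu$ and all integers $n\geq1$. This set is closed and contains the unit vectors of $\Gamma$, so $X\cup(-X)$ is the whole circle. By connectedness, there is $u\in X\cap(-X)$. For every $a$, the exponential polynomial $\sigma\mapsto f(a+\sigma u)$ is then bounded on $\mathbb{Z}$, and hence constant. ■

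The convexity of our examples will be checked by means of the next observation.

**Lemma 8** *Let $\Omega$ be a convex set with nonempty interior, and let $\psi$ be the maximum of finitely many polynomials $G_j$. If $\nabla^2G_j(p)$ is positive semidefinite whenever $p\in\operatorname{int}\Omega$ and $G_j(p)=\psi(p)$, then $\psi$ is convex on $\Omega$.*

**Proof.** A segment in $\operatorname{int}\Omega$ splits into finitely many intervals, on each of which $\psi$ equals one $G_j$ and is therefore convex. At the dividing points, the left derivative of a maximum does not exceed its right derivative. Thus $\psi$ is convex on $\operatorname{int}\Omega$, and by continuity on $\Omega$. ■

For an exponential polynomial $\varphi(\sigma)=\sum_\theta q_\theta(\sigma)e^{\theta\sigma}$, where the $q_\theta$ are polynomials, let $\Lambda(\varphi)$ be the derivative at $0$ of $\sum_{\theta>0}q_\theta(\sigma)e^{\theta\sigma}$. The functional $\Lambda$ is linear.

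**Lemma 9** *Let $\varphi$ be a nonnegative exponential polynomial with $\varphi(0)=0$. If $\varphi$ is bounded on a half-line or has order at most $4$, then $\Lambda(\varphi)\ge0$.*

**Proof.** Note that $\varphi'(0)=0$. If $\varphi$ is bounded on $[0,\infty[$, it has no positive exponents, so $\Lambda(\varphi)=0$. If it is bounded on $]-\infty,0]$, it is a constant plus terms with positive exponents, so $\Lambda(\varphi)=\varphi'(0)=0$.

Suppose now that $\varphi$ solves the equation with roots $\theta_1\le\dots\le\theta_4$. Let $\varphi_1(\sigma)$ and $\varphi_2(\sigma)$ be the second divided differences of $\theta\mapsto e^{\theta\sigma}$ at $\theta_1,\theta_2,\theta_3$ and at $\theta_2,\theta_3,\theta_4$, respectively. They are positive for $\sigma\ne0$ and have a double zero at $0$. The number $\Lambda(\varphi_i)$ is the limit, as $\varepsilon\downarrow0$, of the same divided difference of the convex function $(\theta-\varepsilon)_+$. Hence $\Lambda(\varphi_i)\ge0$.

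If $\theta_1=\theta_4$, then $\varphi=(\alpha\sigma^2+\beta\sigma^3)e^{\theta_1\sigma}$. Nonnegativity gives $\beta=0$ and $\alpha\ge0$, so $\varphi$ is a nonnegative multiple of $\varphi_1$.

If $\theta_1<\theta_4$, comparing the extreme nodes and their multiplicities shows that $\varphi_1/\varphi_2\to0$ at $+\infty$ and $\varphi_2/\varphi_1\to0$ at $-\infty$. Thus $\varphi_1,\varphi_2$ form a basis of the two-dimensional space of solutions vanishing at $0$ together with their derivative. The same limits show that both coordinates of $\varphi$ in this basis are nonnegative. ■

We can now give the explicit example. Let
$$G(x,y):=x_2^6\,(201x_1^2-200y_1)^3+x_1^6\,(201x_2^2-200y_2)^3-\tfrac32\,x_1^6x_2^6 .$$

**Theorem 10** *The inequalities*
$$x_i\ge0,\quad x_i^2\le y_i\le1\quad(i=1,2),\qquad0\le v\le1,\qquad G(x,y)\le v\tag{4}$$
*form a Lasserre system in $\mathbb{R}^5$ whose solution set has no convex reformulation of width $3$.*

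**Proof.** The solution set $S$ is compact. Each constraint has a partial derivative identically equal to $1$ or $-1$. A Slater point is obtained by taking $y_1=y_2=v=\frac12$ and $x_1,x_2$ small and positive.

To prove that $S$ is convex, we apply Lemma 8 to $\max\{0,G\}$ on $\Omega:=\{x_i\ge0,\ y_i\ge x_i^2\}$. In the interior of $\Omega$, write $G=\mu h$, where
$$\mu:=x_1^6x_2^6,\qquad h:=r_1^3+r_2^3-\tfrac32,\qquad r_i:=201-200\,y_i/x_i^2\le1 .$$
At a point where $G\ge0$, we have $\frac34\le r_i\le1$ and $0\le h\le\frac12$. The linear substitution $(x_i,y_i)\mapsto(t_ix_i,t_i^2y_i)$ multiplies $G$ by $t_1^6t_2^6$. We may therefore assume that $x_1=x_2=1$, and so $y_i\ge1$.

Differentiate along a straight line through this point, and put $a_i:=x_i'$ and $b_i:=r_i'$. Then
$$r_i''=-4a_ib_i+400y_ia_i^2,\qquad\mu'=6(a_1+a_2),\qquad\mu''=36(a_1+a_2)^2-6\|a\|^2 .$$
It follows that $|h'|\le3\sqrt2\,\|b\|$ and
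$$h''=\sum_{i}\big(6r_ib_i^2+3r_i^2r_i''\big)\ge4\|b\|^2-12\|a\|\|b\|+600\|a\|^2 .$$
Hence
$$G''=h''+2\mu'h'+h\mu''\ge4\|b\|^2-84\|a\|\|b\|+597\|a\|^2\ge0,$$
and $S$ is convex.

For $t\in\,]0,1[^2$, let $p_t\in S$ be the point with $x_i=t_i$, $y_i=t_i^2$ and $v=\frac12t_1^6t_2^6$. The constraint $g:=G-v$ is active there. Since $S$ is convex, the affine function
$$\ell_s(p):=-(s_1s_2)^{-6}\langle\nabla g(p_s),p-p_s\rangle$$
is nonnegative on $S$ (compare [14, Prop. 6]). At $x=y=(1,1)$ we have $\partial G/\partial x_i=1203$ and $\partial G/\partial y_i=-600$. By homogeneity, these families give the profile
$$P(\tau)=\tfrac12\big(e^{6(\tau_1+\tau_2)}-1\big)+\sum_{i=1}^2\Big(600(e^{\tau_i}-1)^2-3(e^{\tau_i}-1)\Big).$$
The terms of $P(\sigma,-\sigma)$ with positive exponents are $600e^{2\sigma}-1203e^\sigma$. Thus $\Lambda$ takes the value $-3$ on this restriction.

Suppose that $S$ has a reformulation of width $3$, and let $f$ be one of the summands of $P$ given by Proposition 7. Since $P(0)=0$, we have $f(0)=0$. If $f$ is a ridge function, it is a function of one nonzero linear form. As $0\le f\le P$, it is bounded on the negative quadrant, so $f(\sigma,-\sigma)$ is bounded on a half-line. Otherwise, $f(\sigma,-\sigma)$ has order at most $4$. In both cases Lemma 9 applies, and summing over $f$ gives $-3\ge0$. ■

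For arbitrary widths we use a different test. Like the inequalities for exponential sums in [4], it does not depend on the exponents. Given $k\ge1$, put
$$L:=2^{k+1},\qquad B:=\{\tau\in\mathbb{R}^2:\|\tau\|\le\tfrac13\},\qquad B':=\{\tau\in\mathbb{R}^2:\tfrac23\le\|\tau\|\le L\}.$$

**Lemma 11** *Let $f:\mathbb{R}^2\to\mathbb{R}$ be continuous and nonnegative. If $f$ is a ridge function or has order at most $k+1$, then $\int_Bf\le\int_{B'}f$.*

**Proof.** If $f$ is constant in the direction of the unit vector $u$, then $\int_Bf=\int_{B+u}f$, and $B+u\subseteq B'$.

Let $\varphi$ solve the equation with real roots $\theta_1,\dots,\theta_{k+1}$. Choose $d_i=\pm2^{i-1}$ with $\theta_id_i\ge0$. The operator
$$\varphi\mapsto\varphi-e^{-\theta_id_i}\varphi(\cdot+d_i)$$
lowers the degree of the polynomial coefficient of $e^{\theta_i\sigma}$, removes it if it is constant, and does not raise the degrees of the others. The product of these $k+1$ operators therefore annihilates $\varphi$.

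The subset sums of the $d_i$ are distinct integers of absolute value less than $L$, and all the factors $e^{-\theta_id_i}$ lie in $]0,1]$. Expanding the product at $0$ gives
$$|\varphi(0)|\le\sum_{0<|j|<L}|\varphi(j)|.$$
Apply this to $\sigma\mapsto f(\tau_1+\sigma,\tau_2)$ and integrate over $\tau\in B$. The discs $B+(j,0)$ are disjoint and contained in $B'$, so the inequality follows. ■

We need Lasserre systems whose profiles fail this test. Let $\mathcal A\subset\mathbb{Z}_{\geq0}^2\setminus\{0\}$ be a finite set containing $(1,0)$ and $(0,1)$. Consider points $p=(x_\alpha,y_\alpha)_{\alpha\in\mathcal A}$, and abbreviate the indices $(1,0)$ and $(0,1)$ to $1$ and $2$. The group $]0,\infty[^2$ acts linearly by
$$t\cdot p:=(t^\alpha x_\alpha,\ t^{2\alpha}y_\alpha)_{\alpha\in\mathcal A},\qquad t^\alpha:=t_1^{\alpha_1}t_2^{\alpha_2}.$$
The sets
$$\Omega:=\{p:\ x_1,x_2\ge0,\ \ y_\alpha\ge x_\alpha^2\ \ \forall\alpha\},\qquad U:=\{p:\ x_1,x_2>0\}$$
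are invariant, and $\operatorname{int}\Omega\subseteq U$. Let $\mathbf 1\in\Omega$ be the point with all coordinates equal to $1$.

The next proposition cuts a cap and all its images under the group off $\Omega$. It does so in thin layers, using for each layer a polynomial which is only required to be convex on that layer.

**Proposition 12** *Let $\xi$ be an affine function such that $\xi(t\cdot\mathbf 1)\ge0$ for all $t\in\,]0,\infty[^2$, and such that $\Omega\cap\{\xi\le\frac12\}$ is a compact subset of $U$. For every $\varepsilon>0$ there are polynomials $G_0,\dots,G_m$, divisible by $x_1x_2$, with the following properties:*

- (i) *The function $\psi:=\max\{0,G_0,\dots,G_m\}$ is convex on $\Omega$.*
- (ii) *The set $K:=\{p\in\Omega:\psi(p)=0\}$ is invariant and contains $\mathbf 1$, and $\xi\geq-\varepsilon$ on $K$.*

**Proof.** Take a smooth function $\zeta\geq0$ with compact support in $U$ which equals $1$ near $\Omega\cap\{\xi\le\frac12\}$. Take $\delta>0$ with $\delta\|p\|^2<\frac14$ on this support, and set
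$$\chi_1:=\zeta\,(-\xi)_+^3,\qquad\chi_2:=\zeta\,\big(\tfrac14-\xi+\delta\|p\|^2\big)_+^3 .$$
Both functions are $C^2$ and vanish where $\xi>\frac12$. Their Hessians are therefore positive semidefinite at all points of $\Omega$. The Hessian of $\chi_2$ is positive definite at the points of $\Omega$ where $\chi_1>0$ or $\chi_2>0$.

For $p\in U$, define
$$h_i(p):=\int_{\mathbb{R}^2}\chi_i(e^\tau\cdot p)\,d\tau\qquad(i=1,2).$$
Locally in $p$, the integration is over a fixed compact set. Thus the $h_i$ are invariant $C^2$ functions on $U$. We have $h_1(\mathbf 1)=0$, while $h_1>0$ on the compact set $Y:=\Omega\cap\{\xi\le-\varepsilon\}$. Put $c:=h_2(\mathbf 1)\geq0$ and $h:=\gamma h_1+h_2$, with $\gamma>0$ so large that $h\ge c+2$ on $Y$. Then $h(\mathbf 1)=c$, and $\nabla^2h$ is positive definite at the points of $\Omega\cap U$ where $h>0$.

We next replace $h$ by a rational function. Invariant functions on $U$ are determined by their restrictions to the slice $\Sigma:=\{x_1=x_2=1\}$. Denote the remaining coordinates on $\Sigma$ by $q$. The support of $h|_\Sigma$ lies in a ball $\|q\|<R$. Approximate $h|_\Sigma$ in the $C^2$ norm on $\|q\|\le2R$ by a polynomial, and subtract a high power of $\|q\|^2/(2R^2)$. This gives a polynomial $\tilde h$ on $\Sigma$ which is less than $\frac12$ for $\|q\|\geq R$ and is as close as we wish to $h$ in the $C^2$ norm on $\|q\|\le R$.

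Extend $\tilde h$ invariantly to $U$. We choose the approximation so close that $|\tilde h-h|<\frac12$ on the ball, and that $\nabla^2\tilde h$ is positive definite on the compact set $\Sigma\cap\Omega\cap\{h\ge c+\frac12\}$.

Set $\phi:=\tilde h-c-1$. This invariant function is a polynomial divided by a power of $x_1x_2$. It satisfies $\phi(\mathbf 1)<0$ and $\phi>0$ on $Y$. The set $Z:=\Sigma\cap\Omega\cap\{\phi\ge0\}$ is compact, and $\nabla^2\phi$ is positive definite on it.

Let $\mu$ be a power of $x_1x_2$ so high that $\mu,\mu\phi,\mu\phi^2,\mu\phi^3$ are polynomials divisible by $x_1x_2$. Let $b$ be a constant, and consider a point of $Z$ where $r:=\phi-b\ge0$. There $\mu=1$, and differentiation in a unit direction gives
$$(\mu r^3)''=6r\phi'^2+6r^2\mu'\phi'+3r^2\phi''+r^3\mu''\ \ge\ r^2\Big(3\phi''-r\big(\tfrac32\mu'^2+|\mu''|\big)\Big).$$
By compactness, there is $\kappa>0$, independent of $b$, such that this is nonnegative whenever $0\le r\le2\kappa$. Choose $m\geq 0$ with $\phi\le m\kappa$ on $Z$, and define
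$$G_j:=9^j\,\mu\,(\phi-j\kappa)^3\qquad(j=0,\dots,m).$$

Each element of the group multiplies all the $G_j$ by one positive constant. Hence $K$ is invariant, and (ii) follows from the signs of $\phi$ at $\mathbf 1$ and on $Y$.

To prove (i), suppose that $G_j(p)=\psi(p)$ at some $p\in\operatorname{int}\Omega$. We may assume that $p\in\Sigma$. Since $\psi\ge0$, we have $r:=\phi(p)-j\kappa\ge0$, and so $p\in Z$. If $r>2\kappa$, then $j<m$ and $9(r-\kappa)^3>r^3$, which gives $G_{j+1}(p)>G_j(p)$, a contradiction. Thus $r\le2\kappa$, and $\nabla^2G_j(p)$ is positive semidefinite. Lemma 8 now yields (i). ■

We are ready to prove the main result.

**Theorem 13** *For every $k\ge1$ there is a Lasserre system, in a number of variables depending on $k$, whose solution set has no convex reformulation of width $k$. The system does not depend on the o-minimal structure, and the gradients of its constraints vanish nowhere.*

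**Proof.** We first construct a function which fails the test of Lemma 11. Let $\beta\ge0$ be continuous, supported in $B$, and of integral $1$. Let $\eta:=1/(3\operatorname{area}B')$. By the Weierstrass theorem, there is a polynomial $H$ such that $H(e^\tau)^2$ differs by less than $\eta/2$ from
$$(L^2-\|\tau\|^2)_++\beta(\tau)+\eta$$
on the square $[-2L,2L]^2$. The function $\Phi(\tau):=\|\tau\|^2-L^2+H(e^\tau)^2$ is positive on this square, and
$$\int_{B'}\Phi\le\tfrac12<1\le\int_B\Phi.\tag{5}$$

Write
$$H(e^\tau)^2-L^2=c_0+\sum_{\alpha\in\mathcal A_0}c_\alpha e^{\langle\alpha,\tau\rangle},$$
where $\mathcal A_0\subset\mathbb{Z}_{\geq0}^2\setminus\{0\}$ is finite. For an integer $W\ge2$, let $\mathcal A:=\{(1,0),(0,1)\}\cup W\mathcal A_0$ and
$$\xi(p):=\sum_{i=1}^2(1-2x_i+y_i)+\frac1{W^2}\Big(c_0+\sum_{\alpha\in\mathcal A_0}\Big(c_\alpha x_{W\alpha}+\frac{y_{W\alpha}}W\Big)\Big).$$
We check that $\xi$ satisfies the hypotheses of Proposition 12 when $W$ is large.

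Every coordinate $y_\alpha$ has a positive coefficient in $\xi$, so the sublevel sets of $\xi$ in $\Omega$ are compact. On $\Omega$ we also have
$$\xi\ge\sum_{i=1}^2(1-x_i)^2-\frac{|c_0|}{W^2}-\frac1{4W}\sum_{\alpha\in\mathcal A_0} c_\alpha^2 .$$
Hence $\Omega\cap\{\xi\le\frac12\}\subseteq U$ for large $W$.

On the orbit of $\mathbf 1$,
$$\Phi_W(\tau):=W^2\xi(e^{\tau/W}\cdot\mathbf 1)=\sum_{i=1}^2W^2(e^{\tau_i/W}-1)^2-L^2+H(e^\tau)^2+\frac1W\sum_{\alpha\in\mathcal A_0}e^{2\langle\alpha,\tau\rangle}.$$
As $W\to\infty$, this converges to $\Phi$ uniformly on the square. Outside the square it is at least $W^2(1-e^{-2L/W})^2-L^2$, which tends to $3L^2$. We can therefore fix $W$ so that, in addition, $\Phi_W>0$ everywhere and, by (5), $\int_{B'}\Phi_W<\int_B\Phi_W$. For small $\varepsilon>0$, the function $P(\tau):=\xi(e^\tau\cdot\mathbf 1)+\varepsilon$ then satisfies
$$\int_{B'}P(\tau/W)\,d\tau<\int_BP(\tau/W)\,d\tau.\tag{6}$$

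Apply Proposition 12 to $\xi$ and $\varepsilon$, and consider the following system in the variables $(p,v)$:
$$x_1,x_2\ge0,\qquad x_\alpha^2\le y_\alpha\le1\ \ (\alpha\in\mathcal A),\qquad0\le v\le1,\qquad G_j(p)\le v\ \ (j=0,\dots,m).\tag{7}$$
Its solution set $S$ is compact, and it is convex because $\psi$ is convex on $\Omega$. Each constraint has a partial derivative identically equal to $1$ or $-1$. Since the $G_j$ are divisible by $x_1x_2$, a Slater point is obtained by taking $v$ and all $y_\alpha$ equal to $\frac12$, taking $x_1,x_2$ small and positive, and setting the other $x_\alpha$ to zero. Thus (7) is a Lasserre system.

Suppose that $S$ has a convex reformulation of width $k$. Adding the equation $v=0$ gives one for the compact set
$$F:=\{(p,0):\ p\in K,\ \ y_\alpha\le1\ \ \forall\alpha\}.$$
For $s,t\in\,]0,1[^2$, the point $p_t:=(t\cdot\mathbf 1,0)$ belongs to $F$, and the function $\ell_s(p,v):=\xi(s^{-1}\cdot p)+\varepsilon$ is nonnegative on $F$. Both facts follow from Proposition 12 (ii). Hence $P$ is a profile of $F$.

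By Proposition 7, $P(\cdot/W)$ is a finite sum of functions to which Lemma 11 applies. Adding the resulting inequalities contradicts (6). ■

We end by stating the consequence for the usual classes of convex programs.

**Corollary 14** *The solution set of (4) is not a linear image of any set defined by finitely many convex polynomial inequalities and linear, second-order, exponential and three-dimensional power cone constraints. For every $m$, there is a Lasserre system for which the same holds even if linear matrix inequalities of order at most $m$ are also allowed.*

**Proof.** Work in $\mathbb{R}_{\mathrm{an},\exp}$, where all these cones are definable. The exponential and power cones lie in $\mathbb{R}^3$. A second-order cone constraint of any dimension can be replaced by three-dimensional ones, using auxiliary variables [2]. Hence the first statement follows from Theorem 10. A linear matrix inequality of order $m$ has width $m(m+1)/2$, so the second follows from Theorem 13 with $k:=\max\{3,m(m+1)/2\}$. ■
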